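\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

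\title{Rank certificates without flatness for the moment-HSOS hierarchy with a sphere constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Magron showed that, under a sphere constraint, a flat moment matrix of rank two certifies exactness of their real moment-HSOS relaxation. This paper gives a guarantee for every rank, without flatness or hyponormality, for real or complex coefficients. Let the moment matrix of order $r$ have rank $s$. For optimization over the sphere, the relaxation is exact if $s\le r$, and this fails for $s=r+1$. For every $s$, the normalized error is $O(\sqrt{\log s}/r+(\log s/r)^{3/2})$, independently of the number of variables. With arbitrary further constraints, the moments can be rounded to points whose objective error and average constraint violation are $O(\log s/r)$. The bounds hold for all feasible moment matrices. In this class, the order $\sqrt{\log s}/r$ is optimal for $r^{1+\epsilon}\le s\le e^{\sqrt r}$, and the worst-case error tends to zero if and only if $\log s=o(r)$.
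\end{abstract}

\section{Introduction}
We study the complex polynomial optimization problem
\begin{equation}\label{cpop}
f_{\min}\coloneqq\begin{cases}
\inf\limits_{\z\in\C^n}&f(\z,\ov\z)\\
\ \text{s.t.}&g_i(\z,\ov\z)\ge0,\quad i\in\mathcal I,\\
&h_i(\z,\ov\z)=0,\quad i\in\mathcal E,
\end{cases}\tag{CPOP}
\end{equation}
whose data are finitely many real-valued polynomials in $\z$ and $\ov\z$. Throughout, one of the equations is a sphere constraint, scaled to read $|z_1|^2+\cdots+|z_n|^2=1$.

The moment-Hermitian-sum-of-squares (moment-HSOS) hierarchy of Josz and Molzahn \cite{JM} is a complex counterpart of Lasserre's hierarchy \cite{Las}. Its values $\theta_r$ increase to $f_{\min}$ by a theorem of D'Angelo and Putinar \cite{DP}. Exactness at a given order is usually detected from ranks of the moment matrix. The test in \cite[Proposition 4.1]{JM} asks for rank one, or for flatness together with joint hyponormality. Wang and Magron \cite[Theorem 4.3]{WM} dispensed with hyponormality for real flat moment matrices of rank two. Wang \cite[Theorem 3.8]{Wang} later obtained a flatness test in all ranks for a relaxation strengthened by normality constraints. None of these tests gives information about a moment matrix that is not flat.

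Quantum de Finetti theorems give error bounds without flatness, at the price of a dependence on the dimension. In trace norm the error is $O(n/r)$ for fixed degree \cite{CKMR}, and Jeronimo, Wu and Xu \cite{JWX} recently obtained the optimal order $\sqrt n/r$. A milder dependence on $n$, or none, is known in weaker norms \cite{BH,JWX}. A moment matrix of rank $s$ lives on an affine subspace of dimension less than $s$, so one may replace $n$ by $s$ in the trace norm bounds. The resulting estimate $\sqrt s/r$ is vacuous once $s\ge r^2$.

In this paper, we show that the error is controlled by the {\bf logarithm of the rank}, with {\bf no flatness} assumption and {\bf no dependence on $n$}. Let an optimal moment matrix of order $r$ have rank $s$, and let $\|f\|$ be the spectral norm of the coefficient matrix of $f$. When the sphere is the only constraint, our main result (Theorem \ref{thm:main}) gives
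\begin{equation}\label{eq:intro}
0\le f_{\min}-\theta_r\le C\|f\|\left(\frac{\sqrt{\log s}}{r}+\Big(\frac{\log s}{r}\Big)^{3/2}\right),
\end{equation}
where $C$ depends only on the degree. With further constraints, it gives points on the sphere that are optimal and feasible on average up to $O(\log s/r)$. The error is zero for flat matrices of any rank, and on the sphere it is zero whenever $s\le r$ (Theorem \ref{thm:exact}); this contains \cite[Theorem 4.3]{WM}. Examples with real coefficients then yield Table \ref{tab}.

\begin{table}[htbp]
\caption{Worst normalized error on the sphere over all $n$ and all feasible moment matrices of order $r$ and rank at most $s$ (Theorem \ref{thm:sharp}).}\label{tab}
\medskip\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c|c}
rank&$s\le r$&$s>r$&$r^{1+\epsilon}\le s\le e^{\sqrt r}$&$s=e^{\Omega(r)}$\\\hline
error&$0$&$\ge1/(64r)$&$\Theta(\sqrt{\log s}/r)$&$\Theta(1)$
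\end{tabular}
\end{table}

The proof uses several existing ideas: reweighting pseudo-moments by squares \cite{BKS14,BKS17}, conditioning with an entropy potential \cite{BRS,BH}, and Eldan's stochastic localization \cite{Eld}. Our potential is an entanglement entropy, whose rate of change under continuous measurement has been studied in physics; see, e.g., \cite{VP}. The main new ingredient is the dimension-free inequality of Proposition \ref{prop:entropy}.

\section{Notation and preliminaries}
Inner products are linear in the first argument, and $\langle A,B\rangle=\tr AB^*$ for matrices. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The unit sphere of $\C^n$ is $\Sph$, and $\e_i$ is the $i$th unit multi-index. We write $\C_k[\z,\ov\z]$ for the space of polynomials $p=\sum_{|\beta|,|\gamma|\le k}p_{\beta,\gamma}\z^\beta\ov\z^\gamma$, and $\|p\|$ for the spectral norm of the matrix $(p_{\beta,\gamma})$. We abbreviate $p(\z,\ov\z)$ to $p(\z)$. Note that $|p|\le(k+1)\|p\|$ on $\Sph$. An \emph{HSOS} is a sum of squared moduli of holomorphic polynomials.

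\subsection{The moment-HSOS hierarchy}
Let $K\subseteq\Sph$ be the feasible set of \eqref{cpop}. Let $d^f,d_i^g,d_i^h$ be the least $k$ such that $\C_k[\z,\ov\z]$ contains $f,g_i,h_i$, respectively, and put
\[
d_K\coloneqq\max\{2,\ \max_i d_i^g,\ \max_i d_i^h\}.
\]
Fix integers $r\ge d\ge\max\{d_K,d^f\}$. \emph{Unless stated otherwise, the constants $C$ and those implied by $O(\cdot)$ depend only on $d$.}

For a Hermitian array $\y=(y_{\beta,\gamma})_{|\beta|,|\gamma|\le r}$, let $L_\y$ be the linear functional with $L_\y(\z^\beta\ov\z^\gamma)=y_{\beta,\gamma}$. Put $\M_k(g\y)\coloneqq(L_\y(g\z^\beta\ov\z^\gamma))_{|\beta|,|\gamma|\le k}$ and $\M_k(\y)\coloneqq\M_k(1\y)$. The moment matrix of a measure $\mu$ is written $\M_k(\mu)$. The relaxation of order $r$ is
\begin{equation}\label{mom}
\theta_r\coloneqq\begin{cases}
\inf\limits_\y&L_\y(f)\\
\text{s.t.}&\M_r(\y)\succeq0,\quad y_{0,0}=1,\\
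&\M_{r-d_i^g}(g_i\y)\succeq0,\quad i\in\mathcal I,\\
&\M_{r-d_i^h}(h_i\y)=0,\quad i\in\mathcal E.
\end{cases}\tag{Mom-$r$}
\end{equation}
For real coefficients, restricting to real $\y$ does not change the value \cite[Theorem 3.3]{WM}. All our results therefore apply to the real hierarchy as well. We assume that no $g_i$ or $h_i$ is zero, and measure infeasibility by
\[
\viol(\z)\coloneqq\max\Big\{0,\ \max_{i\in\mathcal I}\frac{-g_i(\z)}{\|g_i\|},\ \max_{i\in\mathcal E}\frac{|h_i(\z)|}{\|h_i\|}\Big\}.
\]

\subsection{States and reweightings}\label{sec:states}
Let $\F_k$ be the space of forms in $\x\in\C^N$ that have degree $k$ in $\x$ and degree $k$ in $\ov\x$. Each $P\in\F_k$ equals $\langle\hat P\x^{\otimes k},\x^{\otimes k}\rangle$ for a unique operator $\hat P$ on symmetric tensors, and $P$ is an HSOS if and only if $\hat P\succeq0$. The orthonormal coordinates of $\x^{\otimes k}$ are $\sqrt{k!/\alpha!}\,\x^\alpha$, so
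\begin{equation}\label{eq:norms}
\|\hat P\|\le\|P\|\le k!\,\|\hat P\|.
\end{equation}
The norm $\|\hat P\|$ is unitarily invariant and submultiplicative under products of forms. On unit vectors, $P$ is bounded by $\|\hat P\|$ and is $2k\|\hat P\|$-Lipschitz.

A \emph{state of order $r$} is a linear functional $L$ on $\F_r$ that is nonnegative on HSOS forms and satisfies $L(\|\x\|^{2r})=1$. We extend it to $\F_0+\cdots+\F_r$ by $L(P)\coloneqq L(\|\x\|^{2(r-k)}P)$ for $P\in\F_k$. Thus we may put $\|\x\|^2=1$ inside $L$. The \emph{length} of $L$ is
\[
\len(L)\coloneqq\sum_{k=0}^r\rank\big(L(\x^\alpha\ov\x^\beta)\big)_{|\alpha|=|\beta|=k}.
\]
Let $\sigma\in\F_m$, $m\le r$, be an HSOS. If $L(\sigma)=0$, then $L(\sigma\,\cdot)=0$, and such terms are dropped from the decompositions below. Otherwise the \emph{reweighting} $L_\sigma(P)\coloneqq L(\sigma P)/L(\sigma)$ is a state of order $r-m$. Since $\|\hat\sigma\|\|\x\|^{2m}-\sigma$ is an HSOS, $L(|p|^2)=0$ implies $L_\sigma(|p|^2)=0$. Hence
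\begin{equation}\label{eq:mono}
\len(L_\sigma)\le\len(L).
\end{equation}
A reweighting of $L_\sigma$ is again a reweighting of $L$.

A feasible solution $\y$ of \eqref{mom} defines a state of order $r$ in $\x=(x_0,\ldots,x_n)$ by
\begin{equation}\label{eq:state}
L(P)\coloneqq L_\y\big(P((1,\z)/\sqrt2)\big).
\end{equation}
By the sphere constraint, this formula is valid on every $\F_k$ with $k\le r$. Consequently,
\begin{equation}\label{eq:len}
\len(L)=\sum_{k=0}^r\rank\M_k(\y)\le(r+1)\rank\M_r(\y).
\end{equation}
For $p\in\C_d[\z,\ov\z]$, let $p^{\rm hom}\in\F_d$ be the form with $p^{\rm hom}((1,\z)/\sqrt2)=p(\z)$. It has norm $2^d\|p\|$. Finally, put $Q\coloneqq|x_0|^2-|x_1|^2-\cdots-|x_n|^2$. The state \eqref{eq:state} vanishes on $Q\F_{r-1}$. Up to a phase, the unit vectors with $Q=0$ are the vectors $(1,\z)/\sqrt2$ with $\z\in\Sph$.

\section{Decomposing states of small length}
For a unit vector $e\in\C^N$, let $q_e\coloneqq\|\x\|^2-|\langle\x,e\rangle|^2$, which is an HSOS. For a positive semidefinite matrix $\Gamma$, let $\tau(\Gamma)\coloneqq\tr\Gamma-\lambda_{\max}(\Gamma)$. The function $\tau$ is positively homogeneous and superadditive. The spread of a state is measured by
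\[
\varepsilon(L)\coloneqq\min_{\|e\|=1}L(q_e)=\tau\big((L(x_i\ov x_j))_{i,j}\big).
\]
Let $\xi$ be a standard complex Gaussian vector in $\C^N$, and put $\sigma_{m,\xi}\coloneqq|\xi^\intercal\x|^{2m}/m!$, so that $\E\,\sigma_{m,\xi}=\|\x\|^{2m}$. We first show that these random weights make the spread small.

\begin{proposition}\label{prop:entropy}
Let $L$ be a state of order $r$, and let $\varepsilon_m\coloneqq\E\big[L(\sigma_{m,\xi})\,\varepsilon(L_{\sigma_{m,\xi}})\big]$. Then
\[
\sum_{m=0}^{r-1}\varepsilon_m\le\log\len(L).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: a matrix of rank $\len(L)$.}
Choose a linear map $\Phi$ from holomorphic forms of degree $r$ to some $\C^D$ such that $\langle\Phi(p),\Phi(p')\rangle=L(p\ov{p'})$. Put $\psi(\xi)\coloneqq\Phi((\xi^\intercal\x)^r)/\sqrt{r!}$. For a holomorphic form $p$ of degree $k\le r$,
\begin{equation}\label{eq:der}
p(\partial)\psi(\xi)=\frac{\sqrt{r!}}{(r-k)!}\,\Phi\big(p(\x)(\xi^\intercal\x)^{r-k}\big).
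\end{equation}
Hence $\E\|p(\partial)\psi(\xi)\|^2=\frac{r!}{(r-k)!}L(|p|^2)$. It follows that the derivatives $\partial^\alpha\psi$ of all orders span a space of dimension $\len(L)$.

For $\xi\in\C^N$ and $t>0$, define the matrix $B=B(\xi,t)$ by
\[
B_{\alpha,(\beta,j)}\coloneqq\frac{t^{(|\alpha|+|\beta|)/2}}{\sqrt{\alpha!\,\beta!}}\,\partial^{\alpha+\beta}\psi_j(\xi),\qquad|\alpha|,|\beta|\le r,\quad1\le j\le D.
\]
Up to nonzero row and column factors, row $\alpha$ lists the Taylor coefficients of $\partial^\alpha\psi$ at $\xi$. So $\rank B=\len(L)$. The matrix $B$ is holomorphic in $\xi$, and $B_i\coloneqq\partial B/\partial\xi_i$ satisfies
\begin{equation}\label{eq:shift}
\sqrt t\,(B_i)_{\alpha,(\beta,j)}=\sqrt{\alpha_i+1}\,B_{\alpha+\e_i,(\beta,j)}=\sqrt{\beta_i+1}\,B_{\alpha,(\beta+\e_i,j)},
\end{equation}
where entries out of range are zero. Let $D_1$ and $D_2$ be the diagonal matrices with entries $|\alpha|$ and $|\beta|$. Then
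\begin{equation}\label{eq:ids}
t\sum_iB_i^*B_i=B^*D_1B,\qquad t\sum_iB_iB_i^*=BD_2B^*,\qquad2t\,\partial_tB=D_1B+BD_2.
\end{equation}
At a given point, take a singular value decomposition $B=\sum_{a=1}^{\len(L)}\sqrt{\lambda_a}\,u_av_a^*$ with $\lambda_a>0$. By \eqref{eq:shift}, the row and column spaces of $B_i$ lie in those of $B$. We may therefore write $B_i=\sum_{a,b}c^i_{ab}u_av_b^*$.

\emph{Step 2: a differential inequality.}
Let $0<\delta\le1$ and $\varphi(\lambda)\coloneqq(\lambda+\delta)\log(\lambda+\delta)$. Put
\[
W\coloneqq\|B\|_F^2,\qquad G_\delta\coloneqq\tr\varphi(BB^*)-\varphi(W),\qquad\Delta\coloneqq\sum_i\frac{\partial^2}{\partial\xi_i\,\partial\ov\xi_i}.
\]
Let $\omega_{ab}\coloneqq(\varphi'(\lambda_a)-\varphi'(\lambda_b))/(\lambda_a-\lambda_b)$, read as $\varphi''(\lambda_a)$ if $\lambda_a=\lambda_b$. We have $\partial_i(BB^*)=B_iB^*$ and $\partial_i\ov\partial_i(BB^*)=B_iB_i^*$. The Daleckii--Krein formula for the derivative of a matrix function \cite[Chapter V]{Bha} gives
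\[
\Delta\tr\varphi(BB^*)=\sum_{i,a,b}|c^i_{ab}|^2\big(\varphi'(\lambda_a)+\lambda_b\omega_{ab}\big).
\]
By \eqref{eq:ids} and the identity $\varphi'(BB^*)BB^*=B\varphi'(B^*B)B^*$,
\begin{align*}
\partial_t\tr\varphi(BB^*)&=t^{-1}\tr\big(\varphi'(B^*B)B^*D_1B\big)+t^{-1}\tr\big(\varphi'(BB^*)BD_2B^*\big)\\
&=\sum_{i,a,b}|c^i_{ab}|^2\big(\varphi'(\lambda_b)+\varphi'(\lambda_a)\big).
\end{align*}
Likewise $\partial_tW=2\sum_i\|B_i\|_F^2=2\Delta W$ and $\partial_iW=\langle B_i,B\rangle$. Therefore
\[
(2\Delta-\partial_t)G_\delta=\sum_{i,a,b}|c^i_{ab}|^2(\lambda_a+\lambda_b)\omega_{ab}-\frac2{W+\delta}\sum_i|\langle B_i,B\rangle|^2.
\]
The logarithmic mean is at most the arithmetic mean, so $\omega_{ab}\ge2/(\lambda_a+\lambda_b+2\delta)$. Thus $(2\Delta-\partial_t)G_\delta\ge2V_\delta$, where
\[
V_\delta\coloneqq\sum_{i,a,b}|c^i_{ab}|^2\frac{\lambda_a+\lambda_b}{\lambda_a+\lambda_b+2\delta}-\frac1{W+\delta}\sum_i|\langle B_i,B\rangle|^2.
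\]

\emph{Step 3: integration.}
The function $G_\delta$ is smooth. It grows at most polynomially in $\xi$, locally uniformly in $t$, and so do its derivatives of order at most two. The heat equation gives, for $0<t<1/2$,
\[
-\frac{\mathrm d}{\mathrm dt}\,\E\,G_\delta(\sqrt{1-2t}\,\xi,t)=\E\big[((2\Delta-\partial_t)G_\delta)(\sqrt{1-2t}\,\xi,t)\big]\ge2\,\E\,V_\delta(\sqrt{1-2t}\,\xi,t).
\]
Integrate over $[t_0,1/2]$ and let $\delta\to0$. Dominated convergence applies, since $|V_\delta|\le\sum_i\|B_i\|_F^2$ and $|G_\delta|$ has a polynomial bound independent of $\delta$. The limit
\[
G_0=\sum_a\lambda_a\log(\lambda_a/W)
\]
lies in $[-W\log\len(L),0]$. By \eqref{eq:der} and $\sum_{\alpha+\beta=\gamma}1/(\alpha!\beta!)=2^{|\gamma|}/\gamma!$, we have $W(0,1/2)=L(\|\x\|^{2r})=1$. Letting $t_0\to0$ and substituting $w=1-2t$, we get
\begin{equation}\label{eq:int}
\int_0^1\E\,V_0\big(\sqrt w\,\xi,(1-w)/2\big)\,\mathrm dw\le\log\len(L).
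\end{equation}

\emph{Step 4: a lower bound for the integrand.}
Let $\Gamma\coloneqq(\langle B_i,B_j\rangle)_{i,j}$. By the Cauchy--Schwarz inequality,
\[
\sum_i|\langle B_i,B\rangle|^2=\max_{\|\zeta\|=1}\Big|\Big\langle\sum_i\zeta_iB_i,B\Big\rangle\Big|^2\le W\lambda_{\max}(\Gamma).
\]
So $V_0\ge\tau(\Gamma)$. At the point $(\sqrt w\,\xi,(1-w)/2)$, formula \eqref{eq:der} with $m=r-1-|\gamma|$ gives
\[
\Gamma_{ij}=\sum_\gamma\frac{(1-w)^{|\gamma|}}{\gamma!}\langle\partial^{\gamma+\e_i}\psi,\partial^{\gamma+\e_j}\psi\rangle
=\sum_{m=0}^{r-1}r\binom{r-1}mw^m(1-w)^{r-1-m}L(x_i\ov x_j\sigma_{m,\xi}).
\]
By superadditivity of $\tau$, the integrand in \eqref{eq:int} is at least $\sum_mr\binom{r-1}mw^m(1-w)^{r-1-m}\varepsilon_m$. The coefficient of each $\varepsilon_m$ has integral $1$ over $[0,1]$, and the claim follows.
\end{proof}

We also need higher moments of $q_e$. Call a state of order at least $3$ \emph{$\eta$-concentrated} if some unit vector $e$ satisfies $L(q_e^k)\le\eta^k$ for $k=1,2,3$. Because of \eqref{eq:mono}, Proposition \ref{prop:entropy} can be applied repeatedly until every piece is concentrated.

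\begin{theorem}\label{thm:dec}
Let $L$ be a state of order $r\ge3$, and let $\kappa\ge\max\{1,\log\len(L)\}$. There are finitely many reweightings $L_j$ of $L$, of orders $\ell_j\ge\min\{r,200\kappa\}$, and weights $w_j>0$ with sum $1$, such that
\begin{enumerate}[(1)]
\item $L=\sum_jw_jL_j$ on $\F_k$ for $k\le\min_j\ell_j$;
\item each $L_j$ is $(400\kappa/\ell_j)$-concentrated;
\item $\sum_jw_j(r/\ell_j)^2\le8$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on $r$, with $\kappa$ fixed. Every state of order at least $3$ is $1$-concentrated, so for $r\le400\kappa$ we take $L$ itself.

Let $r>400\kappa$. By Proposition \ref{prop:entropy}, some $m$ with $1\le m\le\lceil r/4\rceil$ has $\varepsilon_m\le4\kappa/r$. The mean of an integrable finite-dimensional random vector is a convex combination of finitely many of its values. Hence there are finitely many HSOS forms $\sigma_i\in\F_m$ with
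\[
\sum_i\sigma_i=\|\x\|^{2m},\qquad\sum_iL(\sigma_i)\,\varepsilon(L_{\sigma_i})\le4\kappa/r.
\]
In particular, $L=\sum_iL(\sigma_i)L_{\sigma_i}$ on $\F_{r-m}$. Put $M\coloneqq\lfloor r/(64\kappa)\rfloor\ge r/(128\kappa)$, and consider one piece $L'=L_{\sigma_i}$.

If $M\varepsilon(L')>1/2$, we declare $L'$ \emph{unfinished}. Otherwise choose $e$ with $L'(q_e)=\varepsilon(L')$ and put $\pi\coloneqq|\langle\x,e\rangle|^2$. Split $L'$ by means of the two HSOS weights
\[
\pi^M\qquad\text{and}\qquad\|\x\|^{2M}-\pi^M=q_e\sum_{k=0}^{M-1}\pi^k\|\x\|^{2(M-1-k)}.
\]
The second weight has $L'$-value at most $M\varepsilon(L')\le1/2$, and we declare its reweighting unfinished. For the first, expand $1=L'((q_e+\pi)^{M+k})$ into nonnegative terms. This gives
\[
L'_{\pi^M}(q_e^k)\le2\binom{M+k}k^{-1}\le\frac{2\,k!}{M^k}\le\Big(\frac3M\Big)^k,\qquad k=1,2,3.
\]
As $3/M\le384\kappa/r$, the piece $L'_{\pi^M}$ satisfies (2).

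All pieces have order less than $r$ and at least $r-m-M\ge r/2>200\kappa$. The unfinished ones have total weight at most $2M\cdot4\kappa/r\le1/8$. By \eqref{eq:mono}, the induction hypothesis applies to each of them. After they are decomposed, the sum in (3) is at most $4+\frac18\cdot4\cdot8=8$.
\end{proof}

A concentrated state is close to a point evaluation. It is closer still to a suitable Gaussian perturbation of that point, which accounts for the square root in \eqref{eq:intro}.

\begin{lemma}\label{lem:round}
Let $2\le k\le d+1$, and let $L$ be an $\eta$-concentrated state of order $\ell\ge d+1$.
\begin{enumerate}[(1)]
\item There is a unit vector $e'$ such that $|L(P)-P(e')|\le C\eta\|P\|$ for all real-valued $P\in\F_k$.
\item If $P\in\F_k$ is nonnegative on $\C^N$, then $L(P)\ge-C\big(\sqrt{\eta/\ell}+\eta^{3/2}\big)\|P\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:norms} we may assume $\|\hat P\|\le1$. Then $|L(P)|\le1$, so we may also assume $k\eta\le1$. Choose unitary coordinates $\x=(v,u)\in\C\times\C^{N-1}$ in which $q_e=\|u\|^2$. Then
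\[
P=\sum_{a,b=0}^kv^{k-a}\ov v^{k-b}\langle P_{ab}u^{\otimes a},u^{\otimes b}\rangle,\qquad\|P_{ab}\|\le2^k,\quad P_{ba}=P_{ab}^*.
\]
Multiplying an HSOS form by $|v|^2$ or by $\|u\|^2$ cannot increase its $L$-value. So for $a,b\le j\le k$ and any operator $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\big|L\big(v^{j-a}\ov v^{j-b}\langle Au^{\otimes a},u^{\otimes b}\rangle\big)\big|\le\|A\|\sqrt{L(q_e^a)L(q_e^b)}\le\|A\|\,\eta^{(\min\{a,3\}+\min\{b,3\})/2}.
\end{equation}
Put $c\coloneqq L(\ov vu)$, $\Gamma\coloneqq L(uu^*)$ and $\Theta\coloneqq L(\ov v^2uu^\intercal)$. Then $\|c\|\le\sqrt\eta$, $\tr\Gamma\le\eta$ and $\|\Theta\|_F\le\eta$. By \eqref{eq:cs}, the terms of $P$ with $a+b\ge3$ contribute $O(\eta^{3/2})$ to $L(P)$. In the other terms substitute $|v|^2=1-\|u\|^2$, noting that a factor $\|u\|^2$ raises both $a$ and $b$ by one. Viewing $\Theta$ as a symmetric tensor, we obtain
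\begin{equation}\label{eq:taylor}
L(P)=(1-k\tr\Gamma)P_{00}+2\re P_{10}(c)+\tr(P_{11}\Gamma)+2\re P_{20}(\Theta)+O(\eta^{3/2}).
\end{equation}
For $e'\coloneqq(1,c)/\|(1,c)\|$, both $L(P)$ and $P(e')$ equal $P_{00}+2\re P_{10}(c)+O(\eta)$. This proves (1).

For (2), we first show that every matrix $X\in\C^{N\times N}$ satisfies
\begin{equation}\label{eq:var}
|L(\langle X\x,\x\rangle)|^2\le(1-1/\ell)L(|\langle X\x,\x\rangle|^2)+L(\|X\x\|^2)/\ell.
\end{equation}
Let $Y$ be the average of the $\ell$ operators $I\otimes\cdots\otimes X\otimes\cdots\otimes I$ on $(\C^N)^{\otimes\ell}$, and let $\zeta\coloneqq L(\langle X\x,\x\rangle)$. Expanding $L(\|(Y-\zeta I)\x^{\otimes\ell}\|^2)\ge0$ gives \eqref{eq:var}.

Take $X(v,u)\coloneqq(p^\intercal u,\,v\ov{p'})$ with $p,p'\in\C^{N-1}$. Then
\[
\langle X\x,\x\rangle=\ov v\,p^\intercal u+v\,\ov{p'^\intercal u},\qquad\|X\x\|^2=|p^\intercal u|^2+|v|^2\|p'\|^2.
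\]
Insert these in \eqref{eq:var} and drop the factors $|v|^2$, which can only increase the right side. With $\Gamma_0\coloneqq\Gamma-cc^*$ and $\Theta_0\coloneqq(1-1/\ell)\Theta-cc^\intercal$, the result is
\[
p^\intercal\Gamma_0\ov p+p'^\intercal(\Gamma_0+I/\ell)\ov{p'}+2\re(p^\intercal\Theta_0p')\ge0.
\]
In particular, $\Gamma_0\succeq0$. Put $R\coloneqq\Gamma_0^{1/2}$ and $R'\coloneqq(\Gamma_0+I/\ell)^{1/2}$. Rescaling $p$ by complex scalars yields $|p^\intercal\Theta_0p'|\le\|R^\intercal p\|\|R'^\intercal p'\|$. Hence $\Theta_0=RZR'^\intercal$ for a contraction $Z$. Let $Z_0\coloneqq(Z+Z^\intercal)/2$. Since $\Theta_0$ is symmetric, $\Theta_0-RZ_0R^\intercal$ is the symmetric part of $RZ(R'-R)^\intercal$. Therefore
\begin{equation}\label{eq:frob}
\|\Theta_0-RZ_0R^\intercal\|_F\le\|R\|_F\|R'-R\|\le\sqrt{\eta/\ell}.
\end{equation}

There is a centered random vector $\chi$, with jointly Gaussian real and imaginary parts, such that $\E\chi\chi^*=I$ and $\E\chi\chi^\intercal=Z_0$. Indeed, Takagi's factorization reduces this to a scalar $Z_0\in[0,1]$, for which we take independent real and imaginary parts with variances $(1\pm Z_0)/2$. The Gaussian vector $U\coloneqq c+R\chi$ satisfies, by \eqref{eq:frob},
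\[
\E U=c,\qquad\E UU^*=\Gamma,\qquad\|\E UU^\intercal-\Theta\|_F\le\sqrt{\eta/\ell}+\eta/\ell.
\]
Moments of the norm of a Gaussian vector are equivalent uniformly in the dimension, so $\E\|U\|^j=O(\eta^{j/2})$ for $j\le2k$. Expanding $P(1,U)$ and comparing with \eqref{eq:taylor}, we find
\[
L(P)=(1-k\tr\Gamma)\,\E P(1,U)+O\big(\sqrt{\eta/\ell}+\eta^{3/2}\big).
\]
The first term on the right is nonnegative, which proves (2).
\end{proof}

\section{Certifying optimality from the rank}
We begin with the cases in which the error vanishes. The next proposition extends the diagonalization statement of \cite[Proposition 4.2]{WM} to all sizes. It is the finite-dimensional case of Athavale's theorem that spherical isometries are subnormal \cite{Ath}, and we include a direct proof.

\begin{proposition}\label{prop:normal}
Commuting matrices $T_1,\ldots,T_n\in\C^{s\times s}$ with $\sum_iT_i^*T_i=I$ have an orthonormal basis of joint eigenvectors, and their joint eigenvalues lie in $\Sph$.
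\end{proposition}
\begin{proof}
The second claim is immediate. Suppose that $u_1,\ldots,u_k$ are orthonormal joint eigenvectors with eigenvalues $\z^{(1)},\ldots,\z^{(k)}$, where $0\le k<s$. The operators induced on the quotient by their span have a joint eigenvector. So there is a unit vector $w$, orthogonal to all $u_j$, with $T_iw=\zeta_iw+\sum_jb_{ij}u_j$. Put $b_j\coloneqq(b_{ij})_i$. The identity $\sum_iT_i^*T_i=I$ gives $\|\zeta\|^2+\sum_j\|b_j\|^2=1$ and $\langle b_j,\z^{(j)}\rangle=0$. Commutativity gives $b_{lj}(z^{(j)}_i-\zeta_i)=b_{ij}(z^{(j)}_l-\zeta_l)$.

If some $b_j\ne0$, then $\|\zeta\|<1$ and $b_j$ is a nonzero multiple of $\z^{(j)}-\zeta$. This forces $\langle\zeta,\z^{(j)}\rangle=1$, which is impossible. Hence $w$ is a further joint eigenvector.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\y$ be feasible for \eqref{mom}, and let $s\coloneqq\rank\M_r(\y)$. Assume one of the following:
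\begin{enumerate}[(1)]
\item $\rank\M_{r-d_K}(\y)=s$, which is automatic if $s\le r-d_K+1$;
\item $K=\Sph$ and $s\le r$.
\end{enumerate}
Then $\y$ is represented by a measure with $s$ atoms in $K$. If $\y$ is real, the set of atoms is closed under conjugation. If $\y$ is optimal, then $\theta_r=f_{\min}$ and the atoms are global minimizers.
\end{theorem}
\begin{proof}
We use shift operators as in \cite{JM,WM}. Write $y_{\beta,\gamma}=\langle a_\beta,a_\gamma\rangle$ with $a_\beta\in\C^s$, taking real vectors if $\y$ is real. Extend $\z^\beta\mapsto a_\beta$ to a linear map $a$, and let $V_k$ be the image of the polynomials of degree at most $k$. The sphere constraint says that
\[
\sum_i\|a(z_ip)\|^2=\|a(p)\|^2,\qquad\deg p\le r-1.
\]
So the maps $T_i:V_{r-1}\to V_r$, $a(p)\mapsto a(z_ip)$, are well defined. Since $V_{k+1}=V_0+\sum_iT_iV_k$, the chain $V_0\subseteq V_1\subseteq\cdots$ increases strictly until it becomes constant. Thus $V_{s-1}=V_r$ if $s\le r$, which also proves the assertion within (1).

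In both cases $V_{r-1}=V_r=\C^s$, so $\sum_iT_i^*T_i=I$. The $T_i$ commute on $V_{r-2}$, and hence everywhere if $V_{r-2}=V_r$. Otherwise we are in case (2), with $\dim V_k=k+1$ for all $k\le r-1$. Then $V_1$ is spanned by $a(1)$ and a single $a(z_j)$, so $a(z_i-b_i-c_iz_j)=0$ for suitable scalars $b_i,c_i$. These relations survive multiplication by monomials of degree at most $r-1$. Hence $T_i=b_iI+c_iT_j$, and the $T_i$ commute in this case too.

Let $u_j$ and $\z^{(j)}$ be the eigenvectors and eigenvalues from Proposition \ref{prop:normal}. Since $a_\beta=T^\beta a_0$, the measure $\sum_j|\langle a_0,u_j\rangle|^2\delta_{\z^{(j)}}$ represents $\y$. It has exactly $s$ atoms because $\rank\M_r(\y)=s$. For real $\y$ the $T_i$ are real, so their joint spectrum is closed under conjugation. In case (1), the atoms have Lagrange polynomials $p_j$ of degree at most $r-d_K$. The relations $L_\y(g_i|p_j|^2)\ge0$ and $L_\y(h_i|p_j|^2)=0$ then give $\z^{(j)}\in K$. The last statement follows from $\theta_r\le f_{\min}$.
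\end{proof}

Case (1) with $s=2$ and $\y$ real is \cite[Theorem 4.3]{WM}. We now come to the main theorem, which places no condition on the moment matrix.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$, with the following property. Let $\y$ be feasible for \eqref{mom}, and let $s\coloneqq\rank\M_r(\y)$.
\begin{enumerate}[(1)]
\item There is a probability measure $\mu$ on $\Sph$ such that
\[
\|\M_d(\y)-\M_d(\mu)\|_1\le C\left(\frac{\sqrt{\log s}}r+\Big(\frac{\log s}r\Big)^{3/2}\right).
\]
\item There is a finitely atomic probability measure $\nu$ on $\Sph$ such that
\[
\|\M_d(\y)-\M_d(\nu)\|_1+\int\viol\,\mathrm d\nu\le C\,\frac{\log s}r.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $s\le r-d+1$, Theorem \ref{thm:exact} makes both left sides zero. So let $s\ge r-d+2\ge2$. The left sides are always $O(1)$, because the moment matrices of order $d$ have trace at most $d+1$ and $\viol\le d+1$ on $\Sph$. This settles the case $r=d$, and we assume $r\ge d+1$.

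Let $L$ be the state \eqref{eq:state}, and put $\kappa\coloneqq d+\log\len(L)$. By \eqref{eq:len}, $\len(L)\le(s+d)s$, so $\kappa=O(\log s)$. Take $L=\sum_jw_jL_j$ from Theorem \ref{thm:dec}, and put $\eta_j\coloneqq400\kappa/\ell_j$. We have $d+1\le\ell_j\le r$, and part (3) of that theorem gives
\begin{equation}\label{eq:avg}
\sum_jw_j\eta_j=O\Big(\frac\kappa r\Big),\qquad\sum_jw_j\Big(\sqrt{\eta_j/\ell_j}+\eta_j^{3/2}\Big)=O\Big(\frac{\sqrt\kappa}r+\Big(\frac\kappa r\Big)^{3/2}\Big).
\end{equation}
For a unit vector $\x=(x_0,\x')$ with $|Q(\x)|\le1/2$, put
\[
\tilde\x\coloneqq\big((1+Q(\x))^{-1/2}x_0,\ (1-Q(\x))^{-1/2}\x'\big).
\]
This is a unit vector with $Q(\tilde\x)=0$ and $\|\tilde\x-\x\|=O(|Q(\x)|)$.

(1) Let $p\in\C_d[\z,\ov\z]$ be real-valued with $\|p\|\le1$, and let $p_*\coloneqq\min_\Sph p$. The form $F\coloneqq(p-p_*)^{\rm hom}$ has norm $O(1)$ and is nonnegative where $Q=0$. Let $F_{ab}$ be its part of degree $a$ in $\x'$ and degree $b$ in $\ov{\x'}$, so that $\|F_{ab}\|\le\|F\|$. Put $F'\coloneqq\sum_{a,b}(a+b-d)F_{ab}$, a real-valued form. For unit vectors with $|Q|\le1/2$,
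\[
0\le F(\tilde\x)=\sum_{a,b}(1+Q)^{-d+(a+b)/2}(1-Q)^{-(a+b)/2}F_{ab}=F+QF'+O(Q^2),
\]
where the last two expressions are evaluated at $\x$. On the remaining unit vectors, $F+QF'=O(1)=O(Q^2)$. Hence, for a suitable $C_0=O(1)$, the form
\[
P\coloneqq\|\x\|^2F+QF'+C_0Q^2\|\x\|^{2d-2}\in\F_{d+1}
\]
is nonnegative everywhere. It satisfies $\|P\|=O(1)$ and $L(P)=L(F)=L_\y(p)-p_*$. Applying Lemma \ref{lem:round}(2) to each $L_j$ and using \eqref{eq:avg}, we obtain
\[
p_*-L_\y(p)\le C\big(\sqrt\kappa/r+(\kappa/r)^{3/2}\big).
\]
The matrices $\M_d(\mu)$ of probability measures on $\Sph$ form a compact convex set, and the trace norm is dual to the spectral norm. By the minimax theorem,
\begin{equation}\label{eq:dual}
\min_\mu\|\M_d(\y)-\M_d(\mu)\|_1=\max_{\|p\|\le1}\big(p_*-L_\y(p)\big),
\end{equation}
where $p$ ranges over real-valued elements of $\C_d[\z,\ov\z]$. This proves (1).

(2) Let $e_j'$ be the vector given by Lemma \ref{lem:round}(1) for $L_j$ with $k=d$. Since $L_j(Q\|\x\|^{2d-2})=0$, we have $Q(e'_j)=O(\eta_j)$. So $e_j'$ is within $O(\eta_j)$ of a unit vector on which $Q$ vanishes: use the map $\x\mapsto\tilde\x$ if $|Q(e'_j)|\le1/2$, and any such vector otherwise. By the Lipschitz bound of Section \ref{sec:states}, there is $\z^{(j)}\in\Sph$ with
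\begin{equation}\label{eq:point}
|L_j(p^{\rm hom})-p(\z^{(j)})|\le C\eta_j\|p\|\qquad\text{for all real-valued }p\in\C_d[\z,\ov\z].
\end{equation}
Now $L_j=L_\sigma$ for an HSOS $\sigma\in\F_{r-\ell_j}$, and $r-\ell_j\le r-d$. The localizing constraints of \eqref{mom} therefore give $L_j(g_i^{\rm hom})\ge0$ and $L_j(h_i^{\rm hom})=0$ for all $i$. By \eqref{eq:point}, $\viol(\z^{(j)})\le C\eta_j$. In view of \eqref{eq:avg} and \eqref{eq:point}, the measure $\nu\coloneqq\sum_jw_j\delta_{\z^{(j)}}$ has the required properties.
\end{proof}

\begin{corollary}\label{cor}
Let $\y$ be optimal for \eqref{mom}, and let $s\coloneqq\rank\M_r(\y)$. If $K=\Sph$, then \eqref{eq:intro} holds. For general $K$, suppose that $\dist(\z,K)\le c_K\viol(\z)^\rho$ on $\Sph$, with $0<\rho\le1$. Then
\[
0\le f_{\min}-\theta_r\le C\|f\|\left(\frac{\log s}r+c_K\Big(\frac{\log s}r\Big)^\rho\right).
\]
\end{corollary}
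\begin{proof}
If $K=\Sph$, use $f_{\min}\le\int f\,\mathrm d\mu$. In general, $f$ is $C\|f\|$-Lipschitz on $\Sph$, so $f_{\min}\le f(\z)+C\|f\|c_K\viol(\z)^\rho$. Integrate against $\nu$ and apply Jensen's inequality.
\end{proof}

\begin{remark}
If $K\ne\emptyset$, constants $c_K$ and $\rho$ exist by the \L ojasiewicz inequality; they depend on the constraints. The unit-norm constraints $|z_i|^2=1$ treated in \cite[Theorem 4.4]{WM} are also covered, since their localizing equations add up to those of a sphere.
\end{remark}

\section{Examples and sharpness}
In this section the sphere is the only constraint. Let $\gap_d(r,s)$ be the supremum of \eqref{eq:dual} over all $n$ and all feasible $\y$ of order $r$ with $\rank\M_r(\y)\le s$. We bound it from below by three families of examples. All have real coefficients and real moments, so they also concern the real hierarchy.

\medskip
$\bullet$ {\bf Rank $r+1$ in two variables.}
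Let $a,b,c\in\R$ with $a^2+b^2=1$. On $\R^{r+1}$, with orthonormal basis $e_0,\ldots,e_{r-1},u$, define
\begin{align*}
T_1e_j&=e_{j+1}\quad(j<r-1),&T_1e_{r-1}&=-bu,&T_1u&=au,\\
T_2e_j&=0\quad(j<r-1),&T_2e_{r-1}&=au,&T_2u&=bu.
\end{align*}
Then $T_1^\intercal T_1+T_2^\intercal T_2=I$ and $(T_1T_2-T_2T_1)v=\langle v,e_{r-1}-ae_{r-2}\rangle u$. Put $w\coloneqq\sum_{j=0}^{r-1}a^je_j+cu$. The commutator kills $T_1^kw$ for $k\le r-2$. It also kills the image of any word containing $T_2$, as that image lies in $\R u$. So a word of length at most $r$ applied to $w$ does not depend on the order of its letters. Therefore
\[
y_{\beta,\gamma}\coloneqq\langle T^\beta w,T^\gamma w\rangle/\|w\|^2
\]
is feasible and has rank at most $r+1$.

First take $(a,b,c)=(0,1,-1)$, so that $w=e_0-u$. Then $T_1T_2w=0$ and $T_1^rw=T_2w=-u$. Hence $L_\y(f)=0$ for the HSOS
\[
f=|z_1z_2|^2+|z_1^r-z_2|^2,
\]
so $\y$ is optimal and $\theta_r=0$. The only zero of $f$ is the origin, so $f_{\min}>0$. Here $\rank\M_{r-1}(\y)=\rank\M_r(\y)=r+1$. Thus, even for optimal solutions, Theorem \ref{thm:exact} fails if $s\le r$ is relaxed to $s\le r+1$, or if $d_K$ is replaced by $1$.

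Next take $a=\sqrt{1-1/r}$, $b=1/\sqrt r$ and $f=|z_1z_2|^2+\re(z_2^2\ov z_1^2)$. Then $f\ge0$ and $\|f\|=1$. With $t\coloneqq a^r+bc$, we have $T_2w=tu$ and $b\langle T_1^2w,u\rangle=a^2t-a^{r-2}$. Hence
\[
\|w\|^2L_\y(f)=\|T_1T_2w\|^2+\langle T_2^2w,T_1^2w\rangle=2a^2t^2-a^{r-2}t.
\]
Choose $c$ so that $t=a^{r-4}/4\le1/2$. Then $|c|\le\sqrt r$ and $\|w\|^2\le2r$. The right side equals $-a^{2r-6}/8\le-1/32$, because $a^{2r}\ge1/4$. We conclude that
\begin{equation}\label{eq:low1}
\gap_d(r,r+1)\ge\frac1{64r}.
\end{equation}

\medskip
$\bullet$ {\bf The square root of the logarithm.}
Give holomorphic polynomials the inner product in which monomials are orthogonal and $\langle\z^\alpha,\z^\alpha\rangle=\alpha!$. For a form $\Psi$ of degree $r$ with real coefficients and $\langle\Psi,\Psi\rangle=1$, put
\begin{equation}\label{eq:fock}
y_{\beta,\gamma}\coloneqq\frac{(r-|\beta|)!}{r!}\langle\partial^\beta\Psi,\partial^\gamma\Psi\rangle,
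\end{equation}
which vanishes unless $|\beta|=|\gamma|$. This array is feasible, since $\sum_i\langle\partial_ip,\partial_ip'\rangle=j\langle p,p'\rangle$ for forms of degree $j$. Its rank is the dimension of the span of all derivatives of $\Psi$.

Let $1\le k\le r/4$, and name the variables $v,u_1,\ldots,u_k$. For $J\subseteq\{1,\ldots,k\}$, let $\Psi_J$ be the monomial $v^{r-2|J|}\prod_{j\in J}u_j^2$ scaled to unit length. With $a=1/6$ and $b=\sqrt{35}/6$, take
\[
\Psi=\sum_J(-a)^{|J|}b^{k-|J|}\Psi_J,\qquad f=\sum_{j=1}^k\big(|vu_j|^2+\re(u_j^2\ov v^2)\big).
\]
The rank is at most $3^k(r+1)$. Moreover, $f\ge0$ and $\|f\|=\max\{1,\sqrt k/2\}\le\sqrt k$. For each $j$ we have $\langle\partial_v\partial_{u_j}\Psi,\partial_v\partial_{u_j}\Psi\rangle\le2a^2r$ and
\[
\langle\partial_{u_j}^2\Psi,\partial_v^2\Psi\rangle=-\sqrt2\,ab\sum_{J\not\ni j}a^{2|J|}b^{2(k-1-|J|)}\sqrt{(r-2|J|)(r-2|J|-1)}\le-\frac{abr}{\sqrt2}.
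\]
Since $2a^2-ab/\sqrt2<-1/17$, it follows that $L_\y(f)\le-k/(17r)$. Thus
\begin{equation}\label{eq:low2}
\gap_d\big(r,3^k(r+1)\big)\ge\frac{\sqrt k}{17r},\qquad1\le k\le r/4.
\end{equation}

\medskip
$\bullet$ {\bf Exponential rank.}
The last family is a variant of the antisymmetric-state example from de Finetti theory \cite{CKMR}. Let $2\le k\le r$, and let the variables be $v$ and the entries of a $k\times k$ matrix $Z$. In \eqref{eq:fock}, take $\Psi$ proportional to $v^{r-k}\det Z$. Its derivatives are multiples of powers of $v$ times minors of $Z$, so the rank is at most $4^k(r+1)$. Let
\[
f=\tr\big((Z^*Z)^2\big)=\sum_{i,j,a,b}Z_{ia}Z_{jb}\ov{Z_{ib}Z_{ja}}\ge0.
\]
The operator $\hat f$ is a compression of a permutation matrix, so $\|f\|\le2$ by \eqref{eq:norms}. Since $\partial_{ib}\partial_{ja}\Psi=-\partial_{ia}\partial_{jb}\Psi$ and $\Psi$ has degree $k$ in $Z$, we get $L_\y(f)=-k(k-1)/(r(r-1))$. Hence
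\begin{equation}\label{eq:low3}
\gap_d\big(r,4^k(r+1)\big)\ge\frac{k(k-1)}{2r(r-1)},\qquad2\le k\le r.
\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $d\ge2$ and $\epsilon>0$, and let $r\ge d$.
\begin{enumerate}[(1)]
\item If $s\le r$, then $\gap_d(r,s)=0$. If $s>r$, then $\gap_d(r,s)\ge1/(64r)$.
\item If $r^{1+\epsilon}\le s\le e^{\sqrt r}$, then $\gap_d(r,s)=\Theta(\sqrt{\log s}/r)$, with constants depending only on $d$ and $\epsilon$.
\item For a sequence of positive integers $s_r$, one has $\gap_d(r,s_r)\to0$ if and only if $\log s_r=o(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Theorem \ref{thm:exact} and \eqref{eq:low1}.

In (2), the condition $\log s\le\sqrt r$ gives $(\log s/r)^{3/2}\le\sqrt{\log s}/r$, so Theorem \ref{thm:main} yields the upper bound. For large $r$, the integer $k=\lfloor\log_3(s/(r+1))\rfloor$ is of order $\log s$ and at most $r/4$, so \eqref{eq:low2} yields the lower bound. For bounded $r$, $s$ is bounded too and part (1) suffices.

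In (3), sufficiency follows from Theorem \ref{thm:main}. If $\log s_r\ge cr$ along a subsequence for some $c>0$, apply \eqref{eq:low3} with $k=\min\{r,\lfloor\log_4(s_r/(r+1))\rfloor\}$.
\end{proof}

\section{Conclusions}
Under a sphere constraint, the rank of the moment matrix controls the quality of the moment-HSOS relaxation even when flatness fails. On the sphere itself, rank at most $r$ certifies exactness, and any subexponential rank certifies an error tending to zero, uniformly in the number of variables.

Some questions remain open. Our upper and lower bounds for $\gap_d(r,s)$ do not match when $r<s\le r^{1+o(1)}$, where they differ by a factor $O(\sqrt{\log r})$, or when $\sqrt r\ll\log s\ll r$. The examples suggest that $\log s$ could be replaced by $\log(2s/r)$, and the exponent $3/2$ by $2$. The quantitative lower bounds concern feasible solutions, and we do not know whether optimal solutions obey a better rate. Nor do we know whether the rate in Theorem \ref{thm:main}(2) is optimal.

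\end{document}
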